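# A Short Proof of the Lower Bound for Cost-Aware Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the minimization of a convex finite sum whose components have different query costs. Mohri, Globerson, Kaplan, Koren and Mansour (2026) proved an information-theoretic lower bound on the expected cost of reaching error $\epsilon$. We give a short elementary proof of their theorem, with a weaker hypothesis on the costs and a better constant. The proof tilts uniformly random signs in two opposite directions and multiplies the two likelihood ratios. The signs cancel, and the AM–GM inequality finishes the argument. The same proof handles unequal Lipschitz constants and, when there are sufficiently many components, determines the best error for a given budget up to a constant factor.

## 1 Introduction

Oracle lower bounds in optimization usually count queries. When a query to component $i$ has its own price $c_i$, counting is no longer enough. An algorithm can favor cheap components, choose each query after seeing earlier answers, and stop when it likes. A lower bound must account for all of these choices.

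Mohri et al. (2026) study this problem under the name *Cost-Aware Learning*. For $G$-Lipschitz components on $[-1,1]$, their importance-sampled SGD has a cost bound of order $\frac{G^2}{\epsilon^2}\big(\frac1n\sum_i\sqrt{c_i}\big)^2$. Their Theorem 4.3 gives a lower bound of the same form for every algorithm, with the sum restricted to a set of sufficiently uniform costs. This is the theorem we simplify. The other two theorems in their main text, on the optimal sampling distribution and its proxies, are direct calculations.

Our proof rests on the identity $(1+\delta b)(1-\delta b)=1-\delta^2$ for $b=\pm1$. If $\delta^2$ is proportional to the price of seeing $b$, then the product of two opposite likelihood ratios is controlled by the amount paid. This holds on each run separately, so no divergence has to be tracked from query to query.

This note contains two results:

1. **An elementary proof (§4.1).** We prove the lower bound for all randomized adaptive algorithms, using a variance bound, a count of sign vectors, and AM–GM.
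2. **Matching bounds (§4.4).** A change of parameters in that proof gives a lower bound that is matched by discarding expensive components and running SGD on the rest.

For completeness, §4.3 derives the other two theorems from a single identity.

## 2 Related Work

**Optimization with unequal costs.** Sampling inversely to the square root of cost is classical in stratified surveys (Cochran, 1977). Chen et al. (2023) and Mohri et al. (2026) develop cost-dependent sampling for SGD. The latter paper is the closest to ours, and its proof is the only earlier one we know of for the lower bound considered here. We keep two of its ideas: linear components on an interval, and mean shifts proportional to $\sqrt{c_i}$. We replace its distributions and its analysis.

**Lower bounds from biased coins.** Reducing optimization to a coin problem is standard (Agarwal et al., 2012). For unit costs, Woodworth and Srebro (2016, §5.1) already use random components $\pm x$, followed by an information-theoretic bound. For estimating an average, Canetti et al. (1995) prove query lower bounds, and Bar-Yossef (2003) treats the expected number of queries through KL divergence. Our argument proves the required weighted coin bound directly.

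**Affinity and sequential testing.** Hoeffding (1960) bounds the expected length of a test under a third distribution, distinct from the two being tested. We use the same device. The expected geometric mean of two likelihood ratios is the Hellinger, or Bhattacharyya, affinity. Our AM–GM step is a pointwise form of its classical relation to testing error (Le Cam, 1973). Hellinger distance is also an established tool in query complexity (Bar-Yossef et al., 2001; Ben-David and Blais, 2020). Our contribution is to combine these ideas so that the cost bound follows from one pointwise inequality. No result of these papers is used in the proofs.

## 3 Problem Formulation

An instance is a function $F=\frac1n\sum_{i=1}^n f_i$ on a compact convex set $\mathcal X$, with each $f_i$ convex and $G_i$-Lipschitz. A query $(i,x)$ returns $\nabla f_i(x)$ at price $c_i\ge0$. The numbers $G_i$ and $c_i$ are known in advance.

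An algorithm draws a random seed independently of the instance, makes adaptive queries, and almost surely stops with an output $\hat x\in\mathcal X$. We write $Q$ for the set of indices it queries and $\mathcal K$ for its total cost, so that $\mathcal K\ge\sum_{i\in Q}c_i$. It is *$\epsilon$-accurate* if $\mathbb E[F(\hat x)-\min F]\le\epsilon$ on every instance.

## 4 Cost Bounds

We first prove the lower bound and compare it with the original argument. We then turn to the upper bound and to tightness. Section 4.1 does not depend on the later subsections.

### 4.1 Lower Bound

**Theorem 4.1 (Lower bound).** *Let $\epsilon,G>0$ and $n\ge G^2/\epsilon^2$. Take $\mathcal X=[-1,1]$, all $G_i=G$, and any costs $c_i\ge0$. Let $S\subseteq[n]$, put $a=\frac1n\sum_{i\in S}\sqrt{c_i}$, and suppose that*

$$
\sqrt{c_i}\le\frac{Ga}{8\epsilon}\qquad\text{for all }i\in S. \tag{1}
$$

*Then every $\epsilon$-accurate algorithm has, on some instance,*

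$$
\mathbb E[\mathcal K]\ \ge\ \frac{G^2}{192\,\epsilon^2}\Big(\frac1n\sum_{i\in S}\sqrt{c_i}\Big)^2 .
$$

Mohri et al. assume (1) with $40$ in place of $8$, and their proof gives $12800$ in place of $192$. Theorem 4.1 therefore contains their Theorem 4.3.

*Proof.* We may assume $a>0$. Set $t=(Ga/(8\epsilon))^2$, so that the claimed bound is $t/3$. Let $\delta_i=\sqrt{c_i/t}$ for $i\in S$, and $\delta_i=0$ otherwise. By (1), $\delta_i\le1$.

For $b\in\{-1,1\}^n$, take $f_i(x)=-Gb_ix$. Then $F(x)=-Bx$, where $B=\frac Gn\sum_i b_i$. Let $\mathbb P_0$, $\mathbb P_+$ and $\mathbb P_-$ draw the signs $b_i$ independently, with means $0$, $\delta_i$ and $-\delta_i$ respectively. Expectations also include the seed. By construction,

$$
\delta_i^2\le c_i/t,\qquad \mathbb E_\pm[B]=\pm8\epsilon,\qquad \operatorname{Var}_\pm(B)\le\epsilon^2, \tag{2}
$$

where the last bound holds because $\operatorname{Var}_\pm(B)\le G^2/n$.

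**Step 1: The output follows the tilt.** By (2) and $|\hat x|\le1$, we have $\mathbb E_+[(B-8\epsilon)\hat x]\le\mathbb E_+|B-8\epsilon|\le\epsilon$. Hence

$$
\epsilon\ \ge\ \mathbb E_+[F(\hat x)-F(1)]\ =\ 8\epsilon-\mathbb E_+[B\hat x]\ \ge\ 7\epsilon-8\epsilon\,\mathbb E_+[\hat x].
$$

So $\mathbb E_+[\hat x]\ge\frac34$. Comparing with $F(-1)$ under $\mathbb P_-$ gives $\mathbb E_-[\hat x]\le-\frac34$ in the same way.

**Step 2: The likelihood of a run.** Put $L_\pm=\prod_{i\in Q}(1\pm\delta_ib_i)\ge0$. Once the seed is fixed, the sign vectors producing the same run as $b$ are exactly those that agree with $b$ on $Q$. This run therefore has probability $2^{-|Q|}$ under $\mathbb P_0$ and $2^{-|Q|}L_\pm$ under $\mathbb P_\pm$. Summing over runs and averaging over the seed gives

$$
\mathbb E_0[L_\pm]=1,\qquad \mathbb E_0[L_\pm\hat x]=\mathbb E_\pm[\hat x].
$$

**Step 3: The signs cancel.** On every run,

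$$
1\ \ge\ L_+L_-=\prod_{i\in Q}(1-\delta_i^2)\ \ge\ 1-\sum_{i\in Q}\delta_i^2\ \ge\ 1-\frac{\mathcal K}{t}.
$$

By AM–GM, $|\hat x|\le 1$, and $\sqrt u\ge u$ for $u\in[0,1]$,

$$
(5-4\hat x)L_++(5+4\hat x)L_-\ \ge\ 2\sqrt{(25-16\hat x^2)L_+L_-}\ \ge\ 6L_+L_-\ \ge\ 6\Big(1-\frac{\mathcal K}{t}\Big). \tag{3}
$$

By Steps 1 and 2, the left side has $\mathbb P_0$-expectation at most $2+2=4$. Thus $\mathbb E_0[\mathcal K]\ge t/3$, and some fixed $b$ has expected cost at least $t/3$. ∎

### 4.2 Comparison with the Original Proof

The table lists the ingredients of the proof of Mohri et al. and what takes their place.

| Task | Original proof | This proof |
|---|---|---|
| Keep the slopes bounded | Clipped Gaussians, with a mean value estimate of the effect of clipping | Signs, whose means are exact |
| Use the accuracy guarantee | Hoeffding's inequality, a good event, and a reduction to testing | A variance bound applied directly to the error |
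| Handle adaptive queries | Data processing, the Gaussian KL formula, and the chain rule | The probability of a single run |
| Bound the cost | Le Cam's bound, Pinsker's inequality, and a bound on information per unit cost | Inequality (3) |

The cost is measured under uniform signs. One distribution over instances is therefore hard for every cost vector and every admissible $\epsilon$ and $S$. The proof is also unchanged if a query reveals the whole function $f_i$.

### 4.3 The Optimal Sampling Distribution

From now on, assume $G_i,c_i>0$. Suppose that SGD draws index $i$ with probability $p_i>0$ and uses the gradient estimate $\nabla f_i(x)/(np_i)$. Its expected cost per step and the bound on the estimate's second moment are

$$
C(p)=\sum_i p_ic_i,\qquad V(p)=\frac1{n^2}\sum_i\frac{G_i^2}{p_i}.
$$

Write $J(p)=V(p)C(p)$. The cost bounds minimized by Mohri et al. are $D^2J(p)/\epsilon^2$ on a domain of diameter $D$, and $4J(p)/(\mu\epsilon)$ for $\mu$-strongly convex objectives. Their Theorems 4.1 and 4.2 thus amount to the following statement.

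**Theorem 4.2 (Optimal distribution and proxy gap; Mohri et al.).** *Let $A=\frac1n\sum_iG_i\sqrt{c_i}$, let $p_i^*\propto G_i/\sqrt{c_i}$, and write $\tilde p_i=p_ic_i/C(p)$. Then*

$$
J(p)=A^2\big(1+D_{\chi^2}(\tilde p^*\,\|\,\tilde p)\big).
$$

*In particular, $p^*$ is the unique minimizer of $J$, and the two minimum cost bounds are $D^2A^2/\epsilon^2$ and $4A^2/(\mu\epsilon)$.*

*Proof.* Since $\tilde p_i^*=G_i\sqrt{c_i}/(nA)$,

$$
\frac{J(p)}{A^2}=\sum_i\frac{(\tilde p_i^*)^2}{\tilde p_i}=1+\sum_i\frac{(\tilde p_i^*-\tilde p_i)^2}{\tilde p_i}.
$$

The last sum is $D_{\chi^2}(\tilde p^*\|\tilde p)$. It vanishes exactly when $\tilde p=\tilde p^*$, that is, when $p=p^*$. ∎

This calculation only merges the two original proofs, and we claim no new idea for it.

### 4.4 Matching Bounds

Condition (1) serves only to keep the biases $\delta_i$ at most $1$. Capping the biases achieves the same thing, and lets expensive components contribute to the bound. Define

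$$
\Phi(t)=\frac1n\sum_{i=1}^nG_i\min\Big\{1,\sqrt{c_i/t}\Big\},\qquad \sigma=\frac1n\Big(\sum_{i=1}^nG_i^2\Big)^{1/2}.
$$

When all $G_i=G$, the inequality $\sigma\le\epsilon$ is the earlier hypothesis $n\ge G^2/\epsilon^2$.

**Theorem 4.3 (Error under a budget).** *Let $t,M>0$.*

*(a) If $\sigma\le\epsilon\le\Phi(t)/8$, every $\epsilon$-accurate algorithm on $[-1,1]$ has expected cost at least $t/3$ on some instance.*

*(b) On any domain of diameter $D>0$, some algorithm has expected cost at most $2t$ and expected error at most $D\,\Phi(t)$ on every instance.*

*(c) Let $R(M)$ be the infimum of the worst-case expected error on $[-1,1]$, over algorithms with expected cost at most $M$ on every instance. If $\Phi(M)\ge16\sigma$, then*

$$
\tfrac1{16}\,\Phi(M)\ \le\ R(M)\ \le\ 2\sqrt2\,\Phi(M).
$$

The proof is in Appendix A. The algorithm in (b) keeps the components with $c_i\le t$ and samples them as in Theorem 4.2. It is an instance of the cheapest-first subset selection proposed by Mohri et al., who ask whether the gap between their upper and lower bounds can be closed. Part (c) closes it, up to a constant factor in the error, in the range $\Phi(M)\ge16\sigma$.

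## 5 Conclusion

The lower bound for cost-aware learning follows by averaging one inequality, (3), which holds on every run of every algorithm. The same argument shows that subset selection followed by importance sampling attains the optimal order of error when there are sufficiently many components.

**Future Directions.** Our lower bounds require $\epsilon\ge\sigma$. At higher accuracy the rates change even for unit costs (Woodworth and Srebro, 2016), and it would be useful to determine their dependence on unequal costs. We have also not treated lower bounds for strongly convex objectives.

## A Proof of Theorem 4.3

**Part (a).** Take

$$
f_i(x)=-G_ib_ix,\qquad B=\frac1n\sum_iG_ib_i,\qquad \delta_i=\frac{8\epsilon}{\Phi(t)}\min\Big\{1,\sqrt{c_i/t}\Big\}.
$$

Then $F(x)=-Bx$ and $\delta_i\in[0,1]$. Moreover $\delta_i^2\le c_i/t$, $\mathbb E_\pm[B]=\pm8\epsilon$, and $\operatorname{Var}_\pm(B)\le\sigma^2\le\epsilon^2$, so (2) holds. Steps 1–3 of the proof of Theorem 4.1 now apply word for word.

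**Part (b).** Let $S=\{i:c_i\le t\}$, and set

$$
F_S=\frac1n\sum_{i\in S}f_i,\qquad A_S=\frac1n\sum_{i\in S}G_i\sqrt{c_i},\qquad \beta=\frac1n\sum_{i\notin S}G_i.
$$

Thus $\Phi(t)=A_S/\sqrt t+\beta$. Let $x^*$ minimize $F$. Because $F-F_S$ is $\beta$-Lipschitz, every $x\in\mathcal X$ satisfies

$$
F(x)-F(x^*)\le F_S(x)-F_S(x^*)+D\beta. \tag{4}
$$

If $S$ is empty, any output therefore suffices.

Otherwise, take $p_i\propto G_i/\sqrt{c_i}$ on $S$, and define $C$ and $V$ as in §4.3 with sums over $S$. Then $C\le t$, and substitution gives $VC=A_S^2$. Run projected SGD from any point of $\mathcal X$ for $T=\lceil t/C\rceil$ steps, with step size $\eta=D/\sqrt{VT}$ and estimates $g_k=\nabla f_{i_k}(x_k)/(np_{i_k})$, where the indices $i_k\sim p$ are independent. The expected cost is $TC\le t+C\le2t$.

Given $x_k$, the mean of $g_k$ is a subgradient of $F_S$ at $x_k$, and its second moment is at most $V$. Projection does not increase the distance to $x^*$, so

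$$
\mathbb E\|x_{k+1}-x^*\|^2\le\mathbb E\|x_k-x^*\|^2-2\eta\,\mathbb E[F_S(x_k)-F_S(x^*)]+\eta^2V.
$$

Output $\hat x=\frac1T\sum_{k=1}^Tx_k$. Summing over $k$ and using convexity gives

$$
\mathbb E[F_S(\hat x)-F_S(x^*)]\le\frac{D^2}{2\eta T}+\frac{\eta V}{2}=D\sqrt{\frac VT}\le\frac{DA_S}{\sqrt t}.
$$

Together with (4), this bounds the expected error by $D\,\Phi(t)$.

**Part (c).** The definition of $\Phi$ gives $\Phi(4M)\ge\Phi(M)/2$ and $\Phi(M/2)\le\sqrt2\,\Phi(M)$. Apply (a) with $t=4M$ and $\epsilon=\Phi(M)/16$. Every $\epsilon$-accurate algorithm then has expected cost at least $4M/3>M$ on some instance, so $R(M)\ge\Phi(M)/16$. Applying (b) with $t=M/2$ and $D=2$ gives $R(M)\le2\sqrt2\,\Phi(M)$. ∎
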